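# GENERIC LEARNING CURVES OF MULTINEURON SINGULAR SUBSPACE NETWORKS HAVE UNBOUNDED IRREDUCIBLE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The learning curve of a principal singular subspace network is the cross-correlation captured by its $p$ neurons, viewed as a function of time. Say that a function has a closed form if it can be built from linear ordinary differential equations (ODEs), first-order algebraic ODEs and abelian functions. We show that the learning curve has a closed form when $p=1$ or the cross-correlation matrix has rank $r\le1$, and that otherwise it has none, for almost every initial condition. Moreover, let $p,r\ge2$, and let the nonzero singular values be algebraically independent, as they are for almost every matrix. Then almost every learning curve remains out of reach even if all algebraic ODEs of order less than $2r-2$ may be solved in succession. For orthonormal initial weights and full rank $n>p$, the bound is $2(n-p)$. Hence no finite list of special functions satisfying algebraic ODEs gives explicit solutions for networks of all sizes.

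## 1. INTRODUCTION

Let $\mathbf C\in\Re^{m\times n}$, $m\ge n$, be the cross-correlation matrix of two random signals. Denote its rank by $r$, its singular values by $s_1\ge\dots\ge s_n$, and its singular vectors by $\mathbf u_i,\mathbf v_i$. Extending the cross-coupled Hebbian rule of [2] to $p\le n$ neurons, Elfadel [1] obtained the learning equations

$$\dot{\mathbf L}=\mathbf{CR}-\mathbf{LZ},\qquad \dot{\mathbf R}=\mathbf C^T\mathbf L-\mathbf{RZ}^T,\qquad \mathbf Z\triangleq\mathbf L^T\mathbf{CR},\tag{1}$$

for the weights $\mathbf L\in\Re^{m\times p}$ and $\mathbf R\in\Re^{n\times p}$. We call $\operatorname{tr}\mathbf Z(t)$ the *learning curve*. On the invariant manifold $S_{m,p}\times S_{n,p}$ of weights with orthonormal columns, its negative is the Lyapunov function of [1].

The global theory of the analogous principal component networks rests on explicit solutions. Oja's equation was solved in [3, 4], and the Riccati method of [4] now covers nonsymmetric matrices [5]. In [1], Equations (1) were solved for $p=1$. They were also reduced to a Riccati equation on the invariant set $\Sigma_p(\mathbf C)=\{\mathbf Z=\mathbf Z^T\}$, and this was proposed as a route to multineuron solutions. When $p\ge2$ and $\mathbf C\ne0$, however, random initial weights miss $\Sigma_p(\mathbf C)$.

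We determine exactly when the general solution of (1) has a closed form. We then show that the obstruction grows with the number of modes, so that naming a few new transcendents cannot remove it.

Our notion of solvability is the one developed for the Painlevé equations [6, 7]. The closest earlier work is Jaoui's [8], which proves irreducibility for polynomial vector fields with generic coefficients. We use his criterion for three modes. It fails for our system with more modes, because invariant subvarieties then pass through every equilibrium. We make those subvarieties the basis of an induction, by means of a specialization result in the spirit of [9, 10].

## 2. CLOSED-FORM SOLUTIONS

### 2.1. Levels

Let $q\ge1$. A function has *level at most $q$* if, on some disc, it belongs to the last field of a chain $\mathbb C=K_0\subset\dots\subset K_l$ of differential fields of meromorphic functions, where each $K_{i+1}$ is generated over $K_i$ by one of the following:

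- **(O1)** a solution of a nontrivial algebraic ODE of order at most $q$ with coefficients in $K_i$;
- **(O2)** a solution of a linear system of ODEs, of any size, with coefficients in $K_i$;
- **(O3)** the abelian functions of an abelian variety, evaluated at arguments in $K_i$.

A *closed form* is a function of level 1. This class contains elementary, elliptic and hypergeometric functions, Lambert's function, quadratures, and solutions of matrix Riccati equations. The Painlevé transcendents have level at most 2. Substituting an element of $K_i$ into a special function that satisfies an algebraic ODE of order $q$ is an instance of (O1). Inversion of an arbitrary closed form is not among the operations.

### 2.2. Solvable Cases

**Proposition 1** *If $p=1$, or $r\le1$, or $(\mathbf L_0,\mathbf R_0)\in\Sigma_p(\mathbf C)$, then the solution of (1) has a closed form.*

**Proof:** The first case is contained in the third. Let $\mathbf W$ be $\mathbf L$ stacked on $\mathbf R$. On $\Sigma_p(\mathbf C)$, the matrix $\mathbf{WW}^T$ satisfies a constant-coefficient Riccati equation [1], so it has a closed form. Given $\mathbf{LL}^T$ and $\mathbf{RR}^T$, Equations (1) are linear.

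If $\mathbf C=s\mathbf{uv}^T$, put $\mathbf a=\mathbf L^T\mathbf u$ and $\mathbf b=\mathbf R^T\mathbf v$. Then $\dot{\mathbf a}=s(1-|\mathbf a|^2)\mathbf b$ and $\dot{\mathbf b}=s(1-|\mathbf b|^2)\mathbf a$. With $f=\exp(-2s\int\mathbf a^T\mathbf b)$, we get $1-|\mathbf a|^2=c_1f$ and $1-|\mathbf b|^2=c_2f$, while $\mathbf a\wedge\mathbf b$ is constant. Hence

$$\dot f^2=4s^2f^2\big[(1-c_1f)(1-c_2f)-c_3\big].$$

Given $f$, the equations for $(\mathbf a,\mathbf b)$ are linear. Given $\mathbf Z=s\mathbf{ab}^T$, so are (1). ■

### 2.3. Main Results

**Theorem 1** *Let $p\ge2$ and $r\ge2$. For almost every initial condition, the learning curve has no closed form. If $p<n$ and $s_1>s_n$, the same holds for almost every initial condition in $S_{m,p}\times S_{n,p}$.*

**Theorem 2** *Let $p\ge2$ and $r\ge2$, and let $s_1,\dots,s_r$ be algebraically independent over $\mathbb Q$. For almost every initial condition, the learning curve has level at least $2r-2$. If $r=n>p$, it has level at least $2(n-p)$ for almost every initial condition in $S_{m,p}\times S_{n,p}$.*

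The learning curve is a polynomial in the weights, so some weight has at least the same level. Conversely, it depends only on the $2rp$ entries of $\mathbf L^T\mathbf u_i$ and $\mathbf R^T\mathbf v_i$, $i\le r$, which obey a closed system. Its level is therefore at most $2rp$, and the linear growth in $r$ is optimal for fixed $p$.

## 3. REDUCIBILITY

### 3.1. Minimal Extensions

All differential fields have characteristic zero and lie in a sufficiently saturated differentially closed field. We write $d(F/E)$ for transcendence degree, $F^a$ for algebraic closure, and $E\langle f\rangle$ for the differential field generated by $f$. Extensions of $E$ are *free* if they are algebraically independent over $E$. If $E=E^a$, a free compositum is unique up to isomorphism. Call an extension $F/E$

- *$q$-split* if there is $M\supset E$, free from $F$, and a chain $M=M_0\subset\dots\subset M_l\supset F$ with $d(M_{i+1}/M_i)\le q$;
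- *$q$-reducible* if $F$ lies in the last field of a finite chain of $q$-split extensions starting at $E$;
- *minimal of degree $d$* if $d(F/E)=d>0$ and $d(MF/M)\in\{0,d\}$ for every differential field $M\supset E$.

The first two properties pass from $F/E$ to $PF/P$ for any $P\supset E$. Indeed, we can move $M$ over $F$ so that it is free from $PF$, and then adjoin $P$ throughout. If $F/E$ is minimal, then $F\subset E\langle f\rangle^a$ for every $f\in F\setminus E^a$.

**Lemma 1** *(a) If $f$ has level at most $q$, then $k\langle f\rangle/k$ is $q$-reducible for every subfield $k\subset\mathbb C$. (b) A minimal extension of degree $d>q$ is not $q$-reducible.*

**Proof:** (a) A chain involves finitely many complex numbers, which we adjoin first, one at a time. Step (O1) has degree at most $q$. For (O2), generate $M$ by a fundamental matrix $\Phi$ free from the solution $\mathbf y$. Then $\Phi^{-1}\mathbf y$ consists of constants. Step (O3) adjoins a point of an abelian variety with prescribed logarithmic derivative. Generate $M$ by a free copy of this point. The difference of the two points is then constant.

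(b) Otherwise the chain has a first step $P\subset P'$ at which $F$ ceases to be free. By minimality, $F\subset P'^a$. If $M$ splits this step, then $d(MF/M)=d$. Along the chain $M_i$, the number $d(M_iF/M_i)$ falls from $d$ to $0$ in steps of at most $q$. This contradicts minimality. ■

We use the following standard consequence of [11, Proposition 2.3], the Zilber dichotomy [12], and the existence of fundamental systems of solutions [13, Chapter 7].

**Dichotomy** *Let $E\subsetneq F$ be algebraically closed differential fields with $d(F/E)<\infty$ and with no such field strictly between them. Then $F/E$ is minimal or internal. Internal means that, for some $b$ and free copies $F=F_1,\dots,F_b$ over $E$, the field $G=(F_1\cdots F_b)^a$ is algebraic over the field generated by $E,F_2,\dots,F_b$ and the constants of $G$.*

In particular, an internal extension is 1-split.

### 3.2. Residue Fields

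For indeterminates $z=(z_i)$ and $\epsilon$, let $\mathcal A(z)$ be the algebraic closure of $\mathbb C(\epsilon,z)$ in the field of Puiseux series in $\epsilon$ over $\mathbb C(z)^a$. Let $\mathcal O\subset\mathcal A(z)$ consist of the series without negative powers. For $f\in\mathcal O$, its *residue* $\bar f$ is its constant term. For a subfield $E$, put $\bar E=\{\bar f:f\in E\cap\mathcal O\}$.

The derivations $\partial/\partial z_i$ act coefficientwise. We call a derivation $\sum f_i\,\partial/\partial z_i$ *regular* if every $f_i$ lies in $\mathcal O$. It then preserves $\mathcal O$ and induces $\sum\bar f_i\,\partial/\partial z_i$ on residues.

For algebraically closed fields $\mathbb C(\epsilon)^a\subset E\subset F\subset\mathcal A(z)$, the residue fields are algebraically closed, and

$$d(\bar F/\bar E)=d(F/E).\tag{2}$$

Indeed, the inequality $\le$ holds for each of the three steps, and equality holds for their sum. Also, any tuple $z'$ in $\mathcal O$ with algebraically independent residues generates a copy $\mathbb C(\epsilon,z')^a$ of the valued field $\mathcal A(z')$. This is because all extensions of the $\epsilon$-adic valuation to the algebraic closure are conjugate.

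**Lemma 2** *Let $E\subset F$ be as in (2) and stable under a regular derivation. If $F/E$ is internal, then $\bar F/\bar E$ is 1-split.*

**Proof:** Lift transcendence bases of $\bar E/\mathbb C$ and $\bar F/\bar E$ to tuples $z^0$ and $z^1$. By (2), we may identify $E=\mathcal A(z^0)$ and $F=\mathcal A(z^0,z^1)$.

Let $G=\mathcal A(z^0,z^1,\dots,z^b)$, where each $z^j$ is a copy of $z^1$. Extend $z^1\mapsto z^j$ to an embedding of coefficient fields over $\mathbb C(z^0)^a$. Applied coefficientwise, it gives an embedding $\iota_j:F\to G$ over $E$. Setting $\dot z^j=\iota_j(\dot z^1)$ extends the derivation of $E$ to a regular derivation of $G$.

The fields $F_j=\iota_j(F)$ are free differential copies of $F$, and their residue fields are free over $\bar E$. By internality, $G$ is reached from $M=(EF_2\cdots F_b)^a$ through algebraically closed differential fields, in steps of degree one. By (2), $\bar G$ is reached from $\bar M$ in the same way. ■

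### 3.3. Invariant Sets

A polynomial vector field on an irreducible affine variety $V$ makes $\mathbb C(V)$ a differential field.

**Proposition 2** *Let $W\subset V$ be an irreducible invariant subvariety that meets the smooth locus of $V$, and let $\phi$ be a polynomial. If $\mathbb C\langle\phi\rangle/\mathbb C$ is $q$-reducible, then so is $\mathbb C\langle\phi|_W\rangle/\mathbb C$.*

**Proof:** Choose algebraic local coordinates $(w,\pi)$ in which $W=\{\pi=0\}$, and put $\pi=\epsilon\zeta$ with $\dot\epsilon=0$. Taylor expansion in $\pi$ gives an identification

$$\mathbb C(V)(\epsilon)^a=\mathcal A(w,\zeta).\tag{3}$$

Since $\dot\pi$ vanishes on $W$, the derivation is regular. On residues it gives the flow on $W$ together with its linearization in the normal variables $\zeta$.

Take a maximal chain of algebraically closed differential fields from $\mathbb C(\epsilon)^a$ to $\mathbb C(\epsilon)\langle\phi\rangle^a$. Each link is $q$-reducible, by base change. By the Dichotomy and Lemma 1, each link is internal or has degree at most $q$. By Lemma 2 and (2), the residue fields form a chain of $q$-split extensions of $\mathbb C$. The last one contains $\bar\phi=\phi|_W$. ■

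## 4. TWO-NEURON DYNAMICS

### 4.1. Mirror Equations

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ have distinct entries, with $N\ge3$. Consider $\mathbf a,\mathbf b\in\mathbb C^N$ with $\mathbf a^T\mathbf a=\mathbf b^T\mathbf b=1$ and $\mathbf a^T\mathbf b=0$. Put

$$\alpha=\mathbf a^T\Lambda\mathbf a,\qquad\beta=\mathbf b^T\Lambda\mathbf b,\qquad\omega=\mathbf a^T\Lambda\mathbf b,\qquad h=\alpha-\beta.$$

The *mirror equations* are

$$\dot a_k=(\lambda_k-\alpha)a_k-\omega b_k,\qquad\dot b_k=\omega a_k+(\beta-\lambda_k)b_k.\tag{4}$$

Equivalently, $\dot{\mathbf a}=\Pi\Lambda\mathbf a$ and $\dot{\mathbf b}=-\Pi\Lambda\mathbf b$, where $\Pi=\mathbf I-\mathbf{aa}^T-\mathbf{bb}^T$. The constraints are therefore preserved, and

$$\dot\omega=0,\qquad\dot h=2(\dot{\mathbf a}^T\dot{\mathbf a}+\dot{\mathbf b}^T\dot{\mathbf b}).\tag{5}$$

Adding a multiple of $\mathbf I$ to $\Lambda$ leaves the flow, $\omega$ and $h$ unchanged.

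Let the columns of $\mathbf U$ and $\mathbf V$ be matching singular vectors, so that $\mathbf{CV}=\mathbf U\Lambda$ and $\mathbf C^T\mathbf U=\mathbf V\Lambda$. We may change the sign of a $\lambda_k$ together with its column of $\mathbf V$. We may also include a *virtual mode*, with $\lambda_k=0$ and zero columns. For

$$\mathbf L=\mathbf U[\mathbf a,\mathbf b],\qquad\mathbf R=\mathbf V[\mathbf a,-\mathbf b],\qquad\text{we have}\qquad\mathbf Z=\begin{bmatrix}\alpha&-\omega\\ \omega&-\beta\end{bmatrix}.\tag{6}$$

Substitution shows that (6) sends solutions of (4) to complex solutions of (1) with $p=2$ and learning curve $h$.

### 4.2. Equilibrium Points

At an equilibrium, $\mathbf a$ and $\mathbf b$ span a coordinate plane $(i,j)$, and

$$\alpha+\beta=\lambda_i+\lambda_j,\qquad h^2=(\lambda_i-\lambda_j)^2-4\omega^2.\tag{7}$$

Each level set of $\omega$ contains finitely many equilibria. Rotating $(\mathbf a,\mathbf b)$ in their plane changes $\omega$ at the rate $\pm h$. So at an equilibrium with $h\ne0$, the level set is smooth, with local coordinates $(a_k,b_k)$, $k\ne i,j$. The linearization of (4) there has one $2\times2$ block $\mathbf J_k$ for each such $k$, with

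$$\operatorname{tr}\mathbf J_k=-h,\qquad\det\mathbf J_k=-(\lambda_k-\lambda_i)(\lambda_k-\lambda_j).\tag{8}$$

Fix the equilibrium $\sigma$ given by

$$\mathbf a=(\cos\theta,\sin\theta,0,\dots,0)^T,\qquad\mathbf b=(\sin\theta,-\cos\theta,0,\dots,0)^T.$$

At $\sigma$ we have $h=(\lambda_1-\lambda_2)\cos2\theta$ and $2\omega=(\lambda_1-\lambda_2)\sin2\theta$. We always take $\tau=\tan(\theta/2)$ transcendental over $\mathbb Q(\lambda_1,\dots,\lambda_N)$, so both numbers are nonzero.

Let $Y$ be the irreducible component through $\sigma$ of its level set. It has dimension $2N-4$. Let $\mathcal R_Y$ be its local ring at $\sigma$, which is a unique factorization domain. We will establish three properties.

- **(A)** Every nonzero $f\in\mathcal R_Y$ with $\dot f\in f\mathcal R_Y$ is a unit.
- **(B)** The extension $\mathbb C(Y)/\mathbb C$ is minimal.
- **(C)** The variety $Y$ contains an equilibrium in the plane $(1,3)$, and $h$ is not constant on $Y$.

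### 4.3. Three Modes

**Proposition 3** *Let $N=3$, let all parameters be real, and let $\lambda_2$ lie between $\lambda_1$ and $\lambda_3$, with $g=|\lambda_1-\lambda_2|\ge g'=|\lambda_2-\lambda_3|$. Choose $\theta$ so that $h(\sigma)>0$ and $g-g'<2|\omega|<g$. Then (A), (B) and (C) hold.*

**Proof:** By (8), $\sigma$ is a saddle. Follow a real branch of its unstable curve. The real level set is compact and has finitely many equilibria. By (5), the branch converges to an equilibrium $\sigma'\in Y$ with $h(\sigma')>h(\sigma)$. By (7), $\sigma'$ lies in the plane $(1,3)$, which proves (C). At $\sigma'$,

$$(\operatorname{tr}\mathbf J_2)^2-4\det\mathbf J_2=(g-g')^2-4\omega^2<0.$$

Thus $\sigma'$ is a focus. In local coordinates, the branch meets every ray from $\sigma'$ at points accumulating at $\sigma'$. A polynomial that vanishes on the branch therefore vanishes on every such ray, and hence on $Y$. So the unstable curve of $\sigma$ is Zariski dense in $Y$.

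The discriminant at $\sigma$ is $g^2\cos^22\theta+4g'(g+g')$. As a rational function of $\tau$, it has simple zeros, so it is not a square in $\mathbb Q(\lambda_1,\lambda_2,\lambda_3)^a(\tau)$. Some automorphism of $\mathbb C$ therefore fixes this field and exchanges the two eigenvalues. It fixes $Y$, $\sigma$ and the vector field.

A saddle has exactly two irreducible formal invariant curves, one tangent to each eigenvector. The automorphism exchanges them, so the stable curve is Zariski dense too. No invariant algebraic curve can then pass through $\sigma$, which proves (A).

For (B) we use [8, Theorem D] in dimension two. It states that a vector field with finitely many zeros on a smooth irreducible complex surface has a minimal function field, provided one zero has $\mathbb Q$-independent eigenvalues and lies on no invariant algebraic curve. We apply it to the smooth locus of $Y$. The eigenvalue ratio at $\sigma$ is irrational because $h^2/\det\mathbf J_3$ is transcendental. ■

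Call the parameters *generic* if $\lambda_1,\dots,\lambda_N,\tau$ are algebraically independent over $\mathbb Q$. Any two generic tuples are conjugate under an automorphism of $\mathbb C$. For $N=3$, some generic tuple satisfies Proposition 3, so (A), (B) and (C) hold for all of them.

### 4.4. Riccati Equation

Now let $N\ge4$, let the parameters be generic, and fix $k\ge3$. Let $W\subset Y$ be the component through $\sigma$ of $\{a_k=b_k=0\}$. It is the variety $Y$ of the remaining $N-1$ modes. Put $K=\mathbb C(W)$, $\lambda=\lambda_k$ and $u=(\alpha+\beta)/2$. The normal linearization along $W$ is

$$\dot\xi=(\lambda-\alpha)\xi-\omega\eta,\qquad\dot\eta=\omega\xi+(\beta-\lambda)\eta.\tag{9}$$

A *Darboux form* over a differential field $K'\supset K$ is a nonzero homogeneous $P\in K'[\xi,\eta]$ such that $\dot P=cP$ for some $c\in K'$. Its linear factors over $K'^a$ are again Darboux forms. The form $\xi$ is not one, and $\eta-\rho\xi$ is one exactly when

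$$\dot\rho=\omega(1+\rho^2)+2(u-\lambda)\rho.\tag{10}$$

Multiplying conjugate factors, we see that a Darboux form of positive degree over $K'$ exists if and only if (10) has a solution in $K'^a$.

The next proof borrows the expansion in the spectral parameter from finite-gap theory [14].

**Lemma 3** *If $W$ satisfies (B) and (C), then (10) has no solution in $K^a$.*

**Proof:** Choose an algebraically closed field $k_0$ that contains all parameters except $\lambda$, such that $\lambda\notin k_0$ and $\mathbb C=k_0(\lambda)^a$. Put $K_0=k_0(W)$. Then $K^a=K_0(\lambda)^a$ embeds in the Puiseux series in $1/\lambda$ over $K_0^a$, with the derivation acting on coefficients.

Comparing leading terms shows that a series solution of (10) has order $\lambda^{-1}$ or $\lambda$. The difference $\delta$ of two solutions of the first kind satisfies $\dot\delta=(-2\lambda+O(1))\delta$, so it vanishes. The same argument applies to $1/\rho$ for the second kind. Solving recursively, we find exactly two solutions $\rho_1,\rho_2$, with

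$$\rho_1,\ 1/\rho_2\ \in\ \lambda^{-1}k_0[W][[\lambda^{-1}]].$$

Their coefficients are polynomials on $W$, so they can be evaluated at an equilibrium. There the two series become the roots of $\omega(1+\rho^2)+2(u-\lambda)\rho$, which are irrational in $\lambda$. A series is rational exactly when its Hankel determinants eventually vanish, and this property survives evaluation. So neither $\rho_i$ lies in $K_0(\lambda)$.

Suppose that one of them is algebraic. Its conjugates also solve (10), so $\rho_1$ and $\rho_2$ are conjugate. They are the roots of a Darboux form $A\eta^2+B\xi\eta+D\xi^2$, where $A,B,D\in K_0[\lambda]$ have no common factor. The cofactor $c$ then lies in $K_0[\lambda]$.

The discriminant $\Delta=B^2-4AD$ satisfies $\dot\Delta=2(c+h)\Delta$. Its monic normalization $\Delta_0$ thus divides $\dot\Delta_0$, which has smaller degree. Hence $\dot\Delta_0=0$. By (B), $W$ has no nonconstant rational first integral, so $\Delta_0\in k_0[\lambda]$.

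Now let

$$\gamma=\frac{\rho_2+\rho_1}{\rho_2-\rho_1}\in1+\lambda^{-1}k_0[W][[\lambda^{-1}]].$$

Since $\gamma^2=B^2/\Delta$, the series $\gamma\sqrt{\Delta_0}$ is a polynomial in $\lambda$. It remains a polynomial after evaluation at an equilibrium, where

$$\gamma^2=\frac{(\lambda-u)^2}{(\lambda-u)^2-\omega^2}.$$

The roots of $\Delta_0$ of odd multiplicity are therefore exactly $u\pm\omega$. So $u$ takes the same value at all equilibria of $W$. This contradicts (C) and (7). ■

### 4.5. Many Modes

**Proposition 4** *For every $N\ge3$ and generic parameters, (A), (B) and (C) hold. In particular, $\mathbb C(Y)/\mathbb C$ is minimal of degree $2N-4$.*

**Proof:** We use induction on $N$. Let $N\ge4$, and keep the notation of Section 4.4. Property (C) is inherited from the first three modes. Lemma 3 and property (A) for $W$ give the following.

**(D)** *Every nonzero homogeneous $f\in\mathcal R_W[\xi,\eta]$ with $\dot f\in f\mathcal R_W$ is a unit of $\mathcal R_W$.*

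If $f\in\mathcal R_Y$ is as in (A), then (D) applies to its lowest-order part in $(a_k,b_k)$. This proves (A).

To prove (B), suppose that $E$ is an algebraically closed differential field strictly between $\mathbb C$ and $\mathbb C(Y)^a$. Use (3) with $(a_k,b_k)=\epsilon(\xi,\eta)$, and with $w$ the remaining local coordinates at $\sigma$. Let $\bar E\subset K(\xi,\eta)^a$ be the residue field of $E(\epsilon)^a$. By (2), $d(\bar E/\mathbb C)=d(E/\mathbb C)\ge1$.

*Step 1: $K\subset\bar E$.* Otherwise $K$ and $\bar E$ are free over $\mathbb C$, because $K$ is minimal. Counting degrees shows that $\xi$ and $\eta$ are then algebraically dependent over $K\bar E$. If both are algebraic, $\eta/\xi$ is an algebraic solution of (10). If not, their relations form a principal differential ideal, and the top homogeneous part of its generator is a Darboux form of positive degree. In either case, (10) has a solution algebraic over $K\bar E$.

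Let $K'$ be a copy of $K(\xi,\eta)$ that is free from $K$. Since $K$ and $\bar E$ are free, we may transport $\bar E$ into $K'^a$ while fixing $K$. This gives a Darboux form $P$ of positive degree over $KK'$.

The system defining $K'$ has the equilibrium $(\sigma,0,0)$, whose eigenvalues $\mu_i$ are distinct by (8). Choose local coordinates $z$ there that diagonalize the linearization. After clearing denominators, the coefficients of $P$ lie in $K[[z]]$. Let $z^\nu P_\nu(\xi,\eta)$ be the first term of $P$ in the degree-lexicographic order. Then

$$\dot P=z^\nu\Big(\dot P_\nu+\sum_i\nu_i\mu_i\,P_\nu\Big)+\text{later terms}.$$

As $\dot P$ is proportional to $P$, the form $\dot P_\nu$ is proportional to $P_\nu$. So $P_\nu$ is a Darboux form of positive degree over $K$, contrary to Lemma 3.

*Step 2: an invariant tensor.* By Step 1, $j=d(\mathbb C(Y)^a/E)$ is 1 or 2. The derivations of $\mathbb C(Y)^a$ that vanish on $E$ form a space of dimension $j$. This space is stable under brackets with the vector field $X$ of (4). Let $\Theta$ generate its $j$-th exterior power.

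Multiply the Galois conjugates of $\Theta$ over $\mathbb C(Y)$, say $l$ of them, in the symmetric algebra on $j$-vectors. Rescale the product $T$ so that its coefficients lie in $\mathcal R_Y$ and have no common factor. Its Lie derivative is then $\mathcal L_XT=cT$, with $c\in\mathcal R_Y$.

Give weight $1$ to $a_k,b_k$, weight $-1$ to $\partial_{a_k},\partial_{b_k}$, and weight $0$ to everything else. The lowest-weight part $T_0$ of $T$ is its leading coefficient in $\epsilon$. It satisfies

$$\mathcal L_{X_0}T_0=c|_W\,T_0,\tag{11}$$

where $X_0$ is the flow on $W$ together with (9).

By Step 1, each coordinate $w_i$ is the residue of some $g_i\in E(\epsilon)^a\cap\mathcal O$. Contraction with $dg_i$ kills $\Theta$, so contraction with $dw_i$ kills the leading coefficient of $\Theta$. The same holds for each conjugate of $\Theta$, because Step 1 applies to each conjugate of $E$. Hence the only derivations that occur in $T_0$ are $\partial_\xi$ and $\partial_\eta$.

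The tensor $T$ does not depend on $k$. We now compare $k=3$ with $k=4$.

*Step 3: the case $j=2$.* Here $T_0=f\,(\partial_\xi\wedge\partial_\eta)^l$. Since $\mathcal L_{X_0}$ multiplies $\partial_\xi\wedge\partial_\eta$ by $h$, (11) and (D) show that $f$ is a unit. So the monomial $(\partial_{a_k}\wedge\partial_{b_k})^l$ occurs in $T(\sigma)$.

Being a nonzero limit of products of $l$ decomposable bivectors, $T(\sigma)$ is such a product. The linearized flow preserves it up to scale. By unique factorization and continuity, it preserves the plane of each factor. Each plane is therefore spanned by two eigenvectors. It also projects isomorphically onto the $(a_k,b_k)$-plane, so it equals that plane. This cannot hold for both $k=3$ and $k=4$.

*Step 4: the case $j=1$.* The field $e_k=\xi\partial_\xi+\eta\partial_\eta$ commutes with $X_0$. Write $T_0=e_k^{\,i}T_1$ with $i$ maximal, and substitute $(\eta,-\xi)$ for $(\partial_\xi,\partial_\eta)$ in $T_1$. The result $f$ is nonzero, since $T_1$ is bihomogeneous and not divisible by $e_k$. Its degree is at least $l-i$.

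The substitution amounts to wedging each factor with $e_k$ and dividing by $\partial_\xi\wedge\partial_\eta$. So (11) gives $\dot f\in f\mathcal R_W$. By (D), $i=l$, and $T_0$ is a unit times $e_k^{\,l}$. In particular, $T_0$ is the weight-zero part of $T$.

Taking $k=4$, we find that $a_4^l\partial_{a_4}^l$ occurs in the Taylor series of $T$ at $\sigma$. For $k=3$ this monomial has weight zero, yet it occurs in no multiple of $e_3^{\,l}$. This is again a contradiction.

Thus $E$ does not exist. By the Dichotomy, $\mathbb C(Y)^a/\mathbb C$ is minimal or internal. If it were internal, Proposition 2 would make $\mathbb C\langle h|_W\rangle/\mathbb C$ 1-reducible. This is excluded by Lemma 1 and by (B) and (C) for $W$. ■

## 5. SINGULAR SUBSPACE DYNAMICS

### 5.1. Proof of Theorems 1 and 2

Let $V$ be the complexification of the weight space or, when $p<n$, of $S_{m,p}\times S_{n,p}$. It is smooth and irreducible, and its real points form a connected, Zariski dense manifold. Let $k_1$ be the field generated by the entries of $\mathbf C$.

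Since $k_1$ is countable, almost every real initial condition lies on no proper $k_1$-subvariety of $V$. For such a condition, evaluation along the solution embeds $k_1(V)$ as a differential field of functions of $t$. Suppose that the learning curve has level at most $q$. By Lemma 1 and base change, the subfield $\mathbb C\langle\operatorname{tr}\mathbf Z\rangle$ of $\mathbb C(V)$ is $q$-reducible over $\mathbb C$.

Choose the entries of $\Lambda$ as follows, where $0^*$ is a virtual mode.

| Statement | Entries of $\Lambda$ | $\dim Y$ |
|---|---|---|
| Theorem 1, all weights | $s_1,\ 0^*,\ -s_2$ | $2$ |
| Theorem 1, orthonormal weights | $s_1,\ s_n,\ -s_2$ | $2$ |
| Theorem 2, all weights | $s_1,\dots,s_r,\ 0^*$ | $2r-2$ |
| Theorem 2, orthonormal weights | $s_1,\dots,s_{n-p+2}$ | $2(n-p)$ |

In the first two rows, Proposition 3 applies, after reversing the order if necessary. In the last two rows, Proposition 4 applies, after adding a generic multiple of $\mathbf I$ to $\Lambda$.

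Map $Y$ into $V$ by (6), and complete $\mathbf L$ and $\mathbf R$ with $p-2$ constant columns. These columns are zero in the unconstrained case and are unused singular vectors in the orthonormal case. The map sends solutions to solutions, and it pulls $\operatorname{tr}\mathbf Z$ back to $h$ plus a constant.

Proposition 2, applied to the closure of the image, shows that $\mathbb C\langle h\rangle/\mathbb C$ is $q$-reducible. By (B) and (C), $\mathbb C(Y)$ is algebraic over $\mathbb C\langle h\rangle$, so it is $q$-reducible too. Lemma 1 now gives $q\ge\dim Y$. ■

### 5.2. Supervised Networks

The same bound holds for a two-layer linear network trained by gradient flow on $\frac12\|\mathbf C-\mathbf{AB}^T\|_F^2$:

$$\dot{\mathbf A}=(\mathbf C-\mathbf{AB}^T)\mathbf B,\qquad\dot{\mathbf B}=(\mathbf C-\mathbf{AB}^T)^T\mathbf A.\tag{12}$$

Explicit solutions of (12) are known under balance conditions on the initial weights [15, 16].

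**Corollary** *Let (12) have at least two hidden units, and let $\mathbf C$ have rank $r\ge2$ and algebraically independent nonzero singular values. For almost every initial condition, the training loss has level at least $2r-2$.*

**Proof:** Take $\Lambda$ from the third row of the table, and replace (6) by

$$\mathbf A=\mathbf U\Lambda^{1/2}[\mathbf a,\ \sqrt{-1}\,\mathbf b],\qquad\mathbf B=\mathbf V\Lambda^{1/2}[\mathbf a,\ -\sqrt{-1}\,\mathbf b],$$

padded with zero columns. Substitution shows that solutions of (4) go to complex solutions of (12). At an equilibrium in the plane $(i,j)$, the loss polynomial equals $\frac12(\|\mathbf C\|_F^2-\lambda_i^2-\lambda_j^2)$. By (C), it is not constant on $Y$. The argument of Section 5.1 now applies with the loss in place of $\operatorname{tr}\mathbf Z$. ■

## 6. CONCLUSION

The general solution of the singular subspace equations has a closed form exactly when there is one neuron or the rank is at most one. With two or more neurons and algebraically independent nonzero singular values, almost every learning curve requires a nonlinear ODE whose order grows linearly with the rank. The obstruction comes from the conserved skew part of $\mathbf L^T\mathbf{CR}$, which vanishes on the Riccati set of [1] and which can make a separatrix spiral.

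Three questions remain. We have not located the level within the range from $2r-2$ to $2rp$. We do not know whether distinct singular values suffice in Theorem 2. Finally, our results concern explicit functions of time and do not address implicit descriptions obtained by general inversions.
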